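\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\IEL}{\mathrm{IEL}}
\newcommand{\Voc}{\operatorname{Voc}}
\newcommand{\rf}{{\circ}}
\newcommand{\ir}{{\bullet}}
\newcommand{\up}{{\uparrow}}
\newcommand{\U}{\mathcal U}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Failure and Recovery of Uniform Interpolation in Extensions of Intuitionistic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li showed that uniform interpolation fails in every logic between the intuitionistic epistemic logics $\IEL^-$ and $\IEL$. We raise the upper end of this interval to the logic of a six-point frame: both uniform post-interpolation and uniform pre-interpolation fail in every extension of $\IEL^-$ valid on that frame. No smaller frame for $\IEL$ has this property. In particular, adding $\Box^{n+1}\varphi\to\Box^n\varphi$ to $\IEL^-$ or $\IEL$ does not restore uniform interpolation for any $n\geq2$. We then determine all possible upper ends among the logics $M\supseteq\IEL$ that remain intuitionistically sound when the boxes are erased. Some logic between $\IEL^-$ and such an $M$ has uniform interpolation if and only if $M$ proves one of an explicit list of weakened strong L\"ob axioms. Each of these axioms, added to $\IEL$, yields a logic with uniform interpolation.
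\end{abstract}

\section{Introduction}

A logic has Craig interpolation if every provable implication $\varphi\to\xi$ splits into provable implications $\varphi\to\chi$ and $\chi\to\xi$, where $\chi$ contains only variables shared by $\varphi$ and $\xi$. Uniform interpolation demands that $\chi$ can be chosen from the shared variables and just one side of the implication. Thus each formula must have a strongest consequence, and a weakest sufficient premise, in which a given variable does not occur.

Pitts~\cite{Pitts} proved that intuitionistic propositional logic IPC has this property. Semantic proofs by bounded bisimulations are due to Ghilardi and Zawadowski~\cite{GZ} and Visser~\cite{Visser}. Visser and Litak~\cite{VL} and F\'er\'ee, van der Giessen, van Gool and Shillito~\cite{FGGS} proved it for intuitionistic strong L\"ob logic iSL. On the negative side, it fails for $S4$~\cite{GZS4}, and Kowalski and Metcalfe~\cite{KM} gave a general criterion for the failure of its deductive version, based on iterations that do not stabilise.

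We study extensions of the logics $\IEL^-$ and $\IEL$ of Artemov and Protopopescu~\cite{AP}, whose characteristic axiom is co-reflection, $\varphi\to\Box\varphi$. The closest earlier result is Li's theorem~\cite{Li}: in every logic $L$ with $\IEL^-\subseteq L\subseteq\IEL$, the formula
\[
\varphi_0=(q\to p)\land(\Box p\to p)\land(p\to r)
\]
has no uniform post-interpolant, and $\varphi_0\to r$ has no uniform pre-interpolant, with respect to $p$. The proof rests on the sequence $q,\Box q,\Box^2q,\ldots$ never stabilising. Li asks which extensions recover uniform interpolation, and points to the axioms $\Box^{n+1}\varphi\to\Box^n\varphi$, which stop this sequence.

Our first result is that the upper end $\IEL$ of Li's interval can be replaced by the logic of a frame $F$ with six points (Theorem~\ref{thm:six}). This frame validates $\Box^3\varphi\to\Box^2\varphi$, so the axioms just mentioned do not help for any $n\geq2$. Among frames for $\IEL$, six points are the minimum (Corollary~\ref{cor:five}).

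Our second result says exactly how far the upper end can be raised, under a mild soundness condition. For a $p$-free formula $\psi$, put
\[
\Lambda(\psi)=\bigl((\psi\to p)\land(\Box p\to p)\bigr)\to p.
\]
Thus $\Lambda(\bot)$ is equivalent to the strong L\"ob axiom. The \emph{test formulas} are the following, for $n\geq1$:
\[
\alpha=\Box\Box q\to\Box q,\qquad
\beta_n=\Box^{n+1}(q\lor r)\to\Box^nq\lor\Box^nr,\qquad
\gamma_n=\Box q\to q\lor\Box^n(r\lor\neg r).
\]
We prove that $\IEL+\Lambda(\psi)$ has uniform interpolation for each test formula $\psi$. Conversely, let $M\supseteq\IEL$ be a logic whose theorems become theorems of IPC when all boxes are erased; validity on two three-point frames is in fact enough. If $M$ proves none of these axioms, then uniform interpolation fails in every logic between $\IEL^-$ and $M$ (Theorem~\ref{thm:main}).

The negative results combine two obstructions. A logic with uniform interpolation has Craig interpolation, so its frames can be amalgamated. Starting from $F$, amalgamation produces arbitrarily long chains, and on these chains Li's formulas have no uniform interpolants. Generating frames by amalgamation is the method of Maksimova's classification of intermediate logics with interpolation~\cite{Maksimova}. The use of fixed points comes from~\cite{KM,Li}. The positive result adapts the construction of~\cite{Visser,VL}, which pairs finite types with points of a model. Our version builds a model in two layers, and only the upper layer contains reflexive points.

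Section~2 fixes the terminology. Section~3 derives long chains from $F$. Section~4 shows that one of the axioms $\Lambda(\psi)$ is necessary, and Section~5 that each is sufficient. Section~6 states the main theorems and their consequences, and Section~7 lists the questions that remain.

\section{Preliminaries}

Formulas are built from variables and $\bot$ by $\land,\lor,\to,\Box$, and $\Voc(\varphi)$ is the set of variables of $\varphi$. The logic $\IEL^-$ extends IPC by $\Box(\varphi\to\xi)\to(\Box\varphi\to\Box\xi)$ and $\varphi\to\Box\varphi$. The logic $\IEL$ further has $\Box\varphi\to\neg\neg\varphi$, or equivalently $\neg\Box\bot$~\cite{AP,Li}. A \emph{logic} is a set of formulas containing $\IEL^-$ and closed under modus ponens and substitution.

\subsection{Uniform Interpolation}

\begin{definition}
Let $\Voc(\chi)\subseteq\Voc(\varphi)\setminus\{p\}$. The formula $\chi$ is a \textbf{uniform post-interpolant} of $\varphi$ with respect to $p$ in $L$ if $\vdash_L\varphi\to\chi$, and $\vdash_L\chi\to\xi$ for all $p$-free $\xi$ with $\vdash_L\varphi\to\xi$. It is a \textbf{uniform pre-interpolant} if $\vdash_L\chi\to\varphi$, and $\vdash_L\xi\to\chi$ for all $p$-free $\xi$ with $\vdash_L\xi\to\varphi$.
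\end{definition}

We say that $L$ has \emph{post-interpolation} or \emph{pre-interpolation} if interpolants of that kind exist for all $\varphi$ and $p$, and \emph{uniform interpolation} if it has both. Either property implies Craig interpolation, by eliminating variables one at a time.

\begin{lemma}\label{lem:serial}
Craig interpolation and pre-interpolation each pass from $L$ to $L^+=L+\neg\Box\bot$.
\end{lemma}

\begin{proof}
Since $\neg\Box\bot$ has no variables, $\vdash_{L^+}\varphi$ iff $\vdash_L\neg\Box\bot\to\varphi$. So interpolants in $L^+$ for a conclusion $\varphi$ are obtained as interpolants in $L$ for the conclusion $\neg\Box\bot\to\varphi$.
\end{proof}

\subsection{Frames for Intuitionistic Epistemic Logic}

We use descriptive frames for $\IEL$; see~\cite{Esakia,WZ} for the duality. A \emph{frame} is a nonempty Esakia space $(X,\leq)$ with a closed relation $R\subseteq{\leq}$ such that each $R[x]$ is a nonempty upset, $x\leq yRz$ implies $xRz$, and $\Box a=\{x:R[x]\subseteq a\}$ is clopen for every clopen upset $a$. Finite frames are discrete. Valuations take clopen upsets as values. An \emph{$L$-frame} is a frame validating $L$, so $L$ and $L^+$ have the same frames. A \emph{morphism} is a continuous map $f$ with $f[\up x]=\up f(x)$ and $f[R[x]]=R[f(x)]$. We say that $X$ \emph{maps onto} $Y$ if there is a surjective morphism from $X$ to $Y$.

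We use the following standard facts.
\begin{itemize}
\item Frames are dual, via their clopen upsets, to nontrivial Heyting algebras with an operation $\Box$ validating $\IEL$. Surjective morphisms correspond to embeddings. Every logic $L\supseteq\IEL$ is complete for its frames.
\item Validity passes to images under surjective morphisms and to nonempty closed upsets, in particular to the \emph{cones} $\up x$.
\item Every point of a closed set lies below a maximal point of that set.
\item $R^k[x]$ is the intersection of the clopen upsets $a$ with $x\in\Box^ka$, for $k\geq1$.
\end{itemize}
The relation $R$ is transitive. A point $x$ is \emph{reflexive} if $xRx$, and then $R[x]=\up x$. It is irreflexive iff $x\in\Box a\setminus a$ for some clopen upset $a$. Maximal points are reflexive, so a constant map to a maximal point is a morphism. A clopen upset $a$ is \emph{fixed} if $\Box a=a$.

Write $\rf$ for a reflexive point and $\ir$ for an irreflexive one. We write $X\sqcup Y$ for disjoint union, and $XY$ for $X$ placed below $Y$, with $xRy$ for all $x\in X$ and $y\in Y$. Let
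\[
T_k=\ir^k\rf,\qquad F=\rf\ir(\ir\rf\sqcup\rf\rf).
\]
The points of the chain $T_k$ are numbered $k,\ldots,1,0$ from the root upwards. Merging $1$ with $0$ maps $T_{k+1}$ onto $T_k$. The frame $F$ has a reflexive root, followed by an irreflexive point that branches into two chains of two points. The letter $E$ always stands for either $\rf$ or the empty structure, so $FE$ is $F$ with or without a greatest point added.

The next lemma is the usual passage from interpolation to amalgamation, as in~\cite{Maksimova}.

\begin{lemma}[Amalgamation]\label{lem:amalg}
Let $L$ have Craig interpolation, and let $f\colon X\to Z$ and $g\colon Y\to Z$ be surjective morphisms of $L$-frames. There are an $L$-frame $W$ and surjective morphisms $\pi_1\colon W\to X$ and $\pi_2\colon W\to Y$ with $f\pi_1=g\pi_2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:serial}, assume $L\supseteq\IEL$. Let $B,C$ be the algebras of $X,Y$, and identify that of $Z$ with $B\cap C$. Use the elements of $B\cup C$ as variables. Let $\Gamma_B$ consist of the formulas over $B$ with value $1$ in $B$, and define $\Gamma_C$ likewise. Provable equivalence in $L$ from the assumptions $\Gamma_B\cup\Gamma_C$ is a congruence, since $\vdash_L(\varphi\leftrightarrow\xi)\to(\Box\varphi\leftrightarrow\Box\xi)$. The quotient $D$ validates $L$, and the natural homomorphisms from $B$ and $C$ to $D$ agree on $B\cap C$.

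If $b\in B$ is sent to $1$, then $\vdash_L\tau_C\to(\tau_B\to b)$ for some $\tau_B\in\Gamma_B$ and $\tau_C\in\Gamma_C$. An interpolant has its variables in $B\cap C$ and value $1$ in $C$, hence also in $B$. Thus $b=1$. So $B$, and similarly $C$, embeds in $D$. Let $W$ be the dual of $D$.
\end{proof}

We call $W$ an \emph{amalgam} of $X$ and $Y$ over $Z$, and say that a point of $W$ lies \emph{over} its images in $X$ and $Z$. Maps out of amalgams will be defined by cases on clopen sets, so they are continuous.

\section{Long Chains}

We first show that long chains obstruct uniform interpolation, and then that amalgamation produces them from $F$.

\begin{lemma}\label{lem:rank}
Let $a$ be a clopen upset of a frame $X$. If $X=\Box^ka\neq\Box^{k-1}a$ with $k\geq1$, then $X$ maps onto $T_k$.
\end{lemma}

\begin{proof}
Send $x$ to its rank, the least $i$ with $x\in\Box^ia$. Ranks do not increase along $\leq$, and positive ranks decrease along $R$. A point of rank $i>0$ has an $R$-successor of rank $i-1$, and a point of rank $0$ has one of rank $0$. By transitivity of $R$, the rank is a morphism onto $T_k$.
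\end{proof}

\begin{lemma}\label{lem:chains}
Let $L$ be a logic. The following hold in $L$, with respect to $p$.
\begin{enumerate}[label=(\alph*)]
\item If all $\rf T_k$ are $L$-frames, then $\Lambda(q)$ has no uniform pre-interpolant.
\item If all $\ir\rf T_k$ are $L$-frames, then $\varphi_0$ has no uniform post-interpolant and $\varphi_0\to r$ has no uniform pre-interpolant.
\end{enumerate}
\end{lemma}

\begin{proof}
Induction on $k$ shows that $\IEL^-$ proves $(q\to p)\land(\Box p\to p)\to(\Box^kq\to p)$, as in~\cite{Li}. Hence it proves
\begin{equation}\label{eq:approx}
\Box^kq\to\Lambda(q),\qquad \varphi_0\to(\Box^kq\to r),\qquad ((\Box^kq\to r)\to r)\to(\varphi_0\to r).
\end{equation}
For $k\geq1$, let $M_k$ and $M_k'$ be the models on $T_k$ and $\ir\rf T_k$ in which $q$ holds only at $0$ and $r$ holds everywhere except at the root. In $M_k'$, let $p$ hold exactly on $T_k$. Then $\Box^kq$ holds throughout $M_k$, and $\varphi_0$ holds throughout $M_k'$.

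We claim that for each formula $\chi$ in $q,r$ there is a member $\chi^*$ of the list
\[
\bot,\ q,\ \Box q,\ \Box^2q,\ \ldots,\ r,\ \top
\]
that has the same truth set as $\chi$ in both $M_k$ and $M_k'$, for all large $k$. This follows by induction on $\chi$. For large $k$, any finitely many members of the list have truth sets that increase strictly in the displayed order, in both models. On a chain, $\land$, $\lor$ and $\to$ are determined by the order. Finally, $\Box\bot$ is false everywhere, and $\Box r$ and $\Box\top$ are true everywhere.

For large $k$, it follows that $\chi$ holds at the root of $M_k$ iff $\chi^*=\top$ iff $\chi$ holds at the root of $M_k'$.

(a) By \eqref{eq:approx}, a pre-interpolant of $\Lambda(q)$ holds throughout $M_k$. For large $k$ it therefore holds throughout $M_k'$, and so on the $L$-frame $\rf T_k$. But $\Lambda(q)$ fails at the root of $\rf T_k$.

(b) A post-interpolant of $\varphi_0$ holds throughout $M_k'$, hence throughout $M_k$ for large $k$. By \eqref{eq:approx} it implies $\Box^kq\to r$, which fails at the root of $M_k$. A pre-interpolant of $\varphi_0\to r$ holds throughout $M_k$ by \eqref{eq:approx}, hence throughout $M_k'$ for large $k$. But $\varphi_0\to r$ fails at the root of $M_k'$.
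\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
If $L$ has Craig interpolation and $FE$ is an $L$-frame, then all $\ir\rf T_k$, and hence all $\rf T_k$, are $L$-frames.
\end{lemma}

\begin{proof}
Put $G(B,B')=\rf\ir(B\sqcup\rf B')E$, so that $FE=G(T_1,T_0)$. Call $B$ and $B'$ the left and right branches, and let $o<x<s$ be the three points outside the branches and $E$. Only $x$ among them is irreflexive. Every map below acts as the identity on $E$ unless stated otherwise.

\step{Step 1: $G(T_1,T_1)$ is an $L$-frame.}
The frame $FE$ maps onto $\rf T_1E$: send $o$ to the root, $x$ to $1$, and $s$ and both branches to $0$. Amalgamate $FE$ and $\rf T_1E$ over $\rf\rf E$. Here $o,x,s$ and the root of $\rf T_1E$ go to the root, while both branches and $T_1$ go to the second point.

Define $h\colon W\to G(T_1,T_1)$ by $\pi_2$ over the right branch and by $\pi_1$ elsewhere. Then $h$ preserves $\leq$ and $R$. On the cone of a point over a branch or $E$, it agrees with one of the projections. A point $w$ over $s$ is sent by $\pi_2$ to the root, so it has an $R$-successor $w'$ with $\pi_2(w')=1$. This $w'$ must lie over the right branch, so $h(w')$ is the root of the new right branch. The remaining successors required of points over $o,x,s$ are supplied by $\pi_1$ and transitivity. Thus $h$ is a surjective morphism.

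\step{Step 2: if $\rf T_kE$ is an $L$-frame and $k\geq1$, then so is $G(T_k,T_k)$.}
Amalgamate $G(T_1,T_1)$ and $\rf T_kE$ over $\rf T_1E$. The first map sends $o,x,s$ to the root and is the identity on each branch. The second sends $k$ to $1$ and the rest of $T_k$ to $0$.

Define $h\colon W\to G(T_k,T_k)$ as follows. A point $w$ over the left or right branch goes to $\pi_2(w)$ in the left or right copy of $T_k$, respectively. Elsewhere $h=\pi_1$. Again $h$ preserves $\leq$ and $R$, and agrees with a projection on the cone of a point over a branch or $E$. Every point over the root of a branch is sent by $\pi_2$ to $k$, hence by $h$ to the root of the corresponding new branch. So $\pi_1$ and transitivity supply all successors required of points over $o,x,s$, and $h$ is a surjective morphism.

\step{Step 3: induction.}
Sending $s$ and the right branch to the point $0$ of the left branch maps $G(T_k,T_k)$ onto $\rf T_{k+1}E$. So all $G(T_k,T_k)$ with $k\geq1$ are $L$-frames. Identifying the two branches and sending $E$ to $0$ maps $G(T_k,T_k)$ onto $\rf\ir\rf T_k$, which has $\ir\rf T_k$ as a cone. The case $k=0$ is an image of the case $k=1$.
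\end{proof}

\section{Necessity of the Axioms}\label{sec:nec}

Throughout this section, $L\supseteq\IEL$ has pre-interpolation, and $\rf\rf\rf$ and $\rf(\rf\sqcup\rf)$ are $L$-frames. We show that $L$ proves $\Lambda(\psi)$ for a test formula $\psi$. Let
\[
\U=\{X: X\text{ is a frame and }\rf X\text{ is an $L$-frame}\}.
\]
This class contains $\rf$, $\rf\rf$ and $\rf\sqcup\rf$, and is closed under images of surjective morphisms.

\subsection{Closure Properties}

\begin{lemma}\label{lem:closure}
\begin{enumerate}[label=(\alph*)]
\item If $X,Y\in\U$ both map onto $Z$, they have an amalgam in $\U$ for the given maps.
\item If $A$ is a finite frame and $A\rf,B\in\U$, then $AB\in\U$. In particular, $B\in\U$ implies $\rf B\in\U$.
\item If $X,Y\in\U$ are rooted, then $X\sqcup Y\in\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Amalgamate $\rf X$ and $\rf Y$ over $\rf Z$, and choose $w$ maximal among the points over the root of $\rf Z$. Some $R$-successor of $w$ lies over that root, so $w$ is reflexive. Hence $\up w=\rf W'$, and $W'\in\U$ is an amalgam of $X$ and $Y$.

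(b) Amalgamate $\rf A\rf$ and $\rf B$ over $\rf\rf$, collapsing $\rf A$ to the lower point and $B$ to the upper point. Use $\pi_1$ over the lower point and $\pi_2$ over the upper point. For each $w$ over the lower point, $\pi_2$ maps $R[w]$ onto $\rf B$. So the resulting map is a morphism onto $\rf AB$.

(c) An amalgam in $\U$ of $X$ and $\rf\sqcup\rf$ over $\rf$ splits into two nonempty clopen upsets. One of them contains a point over the root of $X$, and so maps onto $X$. Collapsing the other gives $X\sqcup\rf\in\U$. Likewise $\rf\sqcup Y\in\U$. An amalgam of these two frames over $\rf\sqcup\rf$ maps onto $X\sqcup Y$.
\end{proof}

Closure under cones is less immediate, because other points above the added root may share successors with the cone. Amalgamation lets us separate them.

\begin{lemma}[Separation]\label{lem:sep}
Suppose $T_1\in\U$. If a cone of some $X\in\U$ maps onto a finite frame $C$ with an irreflexive root, then $C\in\U$.
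\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure}(b), we may assume that $X$ is rooted. Choose $x$ maximal in the preimage of the root of $C$. Then $x$ is irreflexive, $\up x$ maps onto $C$, and $H=\up x\setminus\{x\}$ is a nonempty closed upset.

The clopen upsets of $X$ that contain $H$ or miss $H$ form a subalgebra, namely the preimage of $\{\varnothing,H\}$ under restriction to $H$. Let $f\colon X\to Z$ be the dual surjection. It is constant on $H$. Every clopen upset containing $x$ is in the subalgebra, so $f(x)\leq f(x')$ implies $x\leq x'$. Some clopen upset contains $H$ but not $x$, so $f(x)\notin f[H]$. Therefore $\up f(x)$ is a copy of $T_1$, and $x$ is the only preimage of its root.

By Lemma~\ref{lem:closure}(c), $Z\sqcup T_1\in\U$. Map it onto $Z$ by the identity on $Z$ and the isomorphism of $T_1$ with $\up f(x)$. Let $W\in\U$ be an amalgam of $X$ and $Z\sqcup T_1$ over $Z$. Then $W=\pi_2^{-1}[Z]\sqcup\pi_2^{-1}[T_1]$, and $\pi_1$ maps the second part onto $\up x$. Compose with the map onto $C$, and send the first part to a maximal point of $C$. Thus $W$ maps onto $C$.
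\end{proof}

\begin{lemma}\label{lem:T1}
If some $X\in\U$ has an irreflexive point, then $T_1\in\U$.
\end{lemma}

\begin{proof}
Let $\theta(q)$ be a uniform pre-interpolant of $\Lambda(q)$. Then $L$ proves $q\to\theta$ and $\theta\to\Lambda(q)$. By co-reflection and distribution it also proves $\Box\theta\to\Lambda(q)$, hence $\Box\theta\to\theta$. So in any $L$-frame, $\theta(b)$ is the least fixed set containing $b$.

In $\rf X$, take a clopen upset $a$ with $\Box a\neq a$, and put $b=\Box a\to a$. Then $b$ contains all maximal points, and every point outside $b$ lies below a point of $\Box a\setminus a\subseteq\Box b\setminus b$. The root is not in $b$ and $X$ is fixed, so $\theta(b)\subseteq X$. Choose $o$ maximal outside $\theta(b)$. It is reflexive, since $\theta(b)$ is fixed. Restrict to $\up o=\rf X'$. There $X'\in\U$, $\theta(b)=X'$ and $\Box b\neq b$.

Suppose that $b,\Box b,\Box^2b,\ldots$ increases strictly. If $z\in\Box^{i+1}b\to\Box^ib$, then $z\neq o$, so $z\in\theta(b)$. Moreover, $\Box^ib$ is fixed on $\up z$, so it contains $\theta(b)$ there, and $z\in\Box^ib$. Hence $\Box^{i+1}b\to\Box^ib=\Box^ib$. As $\neg b=\varnothing$, the sets $\Box^ib$ form a subalgebra together with $\varnothing$ and $\rf X'$. It contains $b$ but not the fixed set $\theta(b)=X'$, which is impossible.

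So $\Box^kb=X'$ for a least $k\geq1$. By Lemma~\ref{lem:rank}, $X'$ maps onto $T_k$, and hence onto $T_1$.
\end{proof}

\subsection{Reconstructing the Six-Point Frame}

\begin{lemma}\label{lem:patterns}
Suppose that every test formula fails in some member of $\U$. Then $\U$ contains $T_2$, $\ir\rf\rf$, and $\ir(\rf\sqcup\rf)E$ for some $E$.
\end{lemma}

\begin{proof}
Since $\alpha$ fails, Lemma~\ref{lem:T1} gives $T_1\in\U$, so Lemma~\ref{lem:sep} applies. If $\Box^{k+1}q\to\Box^kq$ fails in a member of $\U$, a cone of that member maps onto $T_{k+1}$ by Lemma~\ref{lem:rank}, and so $T_{k+1}\in\U$. In particular, $T_2\in\U$. By Lemma~\ref{lem:chains}(a), not all $T_k$ are in $\U$. We can therefore fix $n\geq1$ such that $\Box^na$ is fixed for every clopen upset $a$ of every member of $\U$.

\step{Using the failure of $\gamma_n$.}
In some member of $\U$ there are $a,b$ such that $\Box a\setminus(a\cup c)$ is nonempty, where $c=\Box^n(b\cup\neg b)$. The set $c$ is fixed and contains all maximal points. Choose $x$ maximal in $\Box a\setminus(a\cup c)$. Then $x$ is irreflexive, and $\up x\setminus\{x\}$ is clopen in $\up x$. Every point has an $R$-successor in $c$, and every point outside $c$ has one outside $c$. So $\up x$ maps onto $\ir\rf\rf$, with $x$ sent to the root, $c$ to the top, and the rest to the middle point.

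\step{Using the failure of $\beta_n$.}
Let $a,b$ refute $\beta_n$ in a member of $\U$. Replacing them by $\Box^na$ and $\Box^nb$, we obtain fixed sets $a,b$ with $\Box^n(a\cup b)\not\subseteq a\cup b$. Choose $x$ maximal in the difference and work in $\up x$. Then $x$ is irreflexive and $a\cup b=\up x\setminus\{x\}$. Put $a'=\Box^n(a\cup\neg a)$ and $b'=\Box^n(b\cup\neg b)$. These sets are fixed and contain all maximal points.

\emph{Case $x\notin a'\cup b'$.} The sets $\{x\}$, $a'\setminus b'$, $b'\setminus a'$ and $a'\cap b'$ partition $\up x$. Every point outside $b'$ has an $R$-successor in $a'\setminus b'$, and symmetrically. Every point has an $R$-successor in $a'\cap b'$. So the partition defines a morphism onto $\ir(\rf\sqcup\rf)\rf$.

\emph{Case $x\in a'$}, the case $x\in b'$ being symmetric. Since $x\notin\Box b$, some point above $x$ lies in $a$, so $x\notin\neg a$. Also $x\notin\neg\neg a$, for otherwise $\neg a=\varnothing$ and $a'=a$. Choose $z$ maximal outside $\neg a\cup\neg\neg a$. It lies in $a'$ but not in $a\cup\neg a$, so it is irreflexive. There are maximal points above $z$ in both $\neg a$ and $\neg\neg a$. Collapsing each of these two sets maps $\up z$ onto $\ir(\rf\sqcup\rf)$.

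In each case, Lemma~\ref{lem:sep} puts the image in $\U$.
\end{proof}

\begin{lemma}\label{lem:rebuild}
If $T_2$, $\ir\rf\rf$ and $\ir(\rf\sqcup\rf)E$ belong to $\U$, then $FE$ is an $L$-frame.
\end{lemma}

\begin{proof}
Put $B=\ir\rf$ and $B'=\rf\rf$. Note that $T_1\in\U$, as an image of $T_2$.

\step{Step 1: $\ir BE$ and $\ir B'E$ belong to $\U$.}
For empty $E$ this is assumed, so let $E=\rf$. Lemma~\ref{lem:closure}(b) gives $\ir\rf\rf\rf$, $\ir\rf\ir\rf$ and $\rf\ir\rf\rf$ in $\U$. It remains to obtain $\ir\ir\rf\rf$, and we argue with algebras. The algebra of $T_2$ is $0<a<b<1$, with $\Box a=b$ and $\Box b=1$. That of $\ir\rf\ir\rf$ is $0<d<e<b<1$, with $\Box d=\Box e=e$ and $\Box b=1$. Amalgamate them over $\{0,b,1\}$ using Lemma~\ref{lem:closure}(a), and put $d'=a\land d$. Then
\[
\neg d'=0,\qquad \Box d'=b\land e=e,\qquad e\to d'=(e\to a)\land d=d',
\]
where the last equality uses $d\leq e$. So $\{0,d',e,1\}$ is a subalgebra. It embeds in the algebra $0<c<d'<e<1$ of $\rf\ir\rf\rf$, in which $\Box c=c$. Amalgamate again, over this subalgebra. From $d'\leq a\leq b$ and $d'\to c=c$ we get $a\to c=b\to c=c$. Hence $\{0,c,a,b,1\}$ is a subalgebra, and it is the algebra of $\ir\ir\rf\rf$.

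\step{Step 2: $\ir(B\sqcup\rf)E$ and $\ir(\rf\sqcup B')E$ belong to $\U$.}
Amalgamate $\ir(\rf\sqcup\rf)E$ and $\ir BE$ over $\ir\rf E$ within $\U$, and choose $w$ maximal over the root. Let $W_1,W_2$ be the parts of $\up w$ over the two points of $\rf\sqcup\rf$. No point of one is comparable with a point of the other, and $R[w]$ meets both. Some $v\in R[w]$ is sent by $\pi_2$ to the root of $B$; by symmetry, assume $v\in W_1$. Using $\pi_2$ on $W_1$ and $\pi_1$ elsewhere maps $\up w$ onto $\ir(B\sqcup\rf)E$. Now apply Lemma~\ref{lem:sep}. The argument for $B'$ is the same.

\step{Step 3: joining the branches.}
Amalgamate the two frames of Step~2 over $\ir(\rf\sqcup\rf)E$ within $\U$. Use $\pi_2$ over the right point of $\rf\sqcup\rf$ and $\pi_1$ elsewhere. Every point over the root has $R$-successors sent to the roots of $B$ and $B'$, so this is a morphism onto $\ir(B\sqcup B')E$. That frame is therefore in $\U$, which means that $FE$ is an $L$-frame.
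\end{proof}

\begin{theorem}\label{thm:nec}
Let $L\supseteq\IEL$ have pre-interpolation and be valid on $\rf\rf\rf$ and $\rf(\rf\sqcup\rf)$. Then $\vdash_L\Lambda(\psi)$ for some test formula $\psi$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:growth} and~\ref{lem:chains}(a), neither $F$ nor $F\rf$ is an $L$-frame. By Lemmas~\ref{lem:patterns} and~\ref{lem:rebuild}, some test formula $\psi$ is valid on all of $\U$. Suppose that $\Lambda(\psi)$ fails in a model on an $L$-frame. Choose $x$ maximal among the points where $\psi\to p$ and $\Box p\to p$ hold and $p$ fails. As $\Box p$ fails at $x$ and $p$ holds strictly above $x$, the point $x$ is reflexive. Thus $\up x$ is $\rf$, or $\rf X$ with $X\in\U$. By Lemma~\ref{lem:closure}(b), $\up x\in\U$. So $\psi$, and hence $p$, holds at $x$, a contradiction.
\end{proof}

\section{Sufficiency of the Axioms}

Throughout this section, $\psi$ is one of $\alpha,\beta_n,\gamma_n$, with $n=1$ if $\psi=\alpha$, and $L=\IEL+\Lambda(\psi)$.

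\subsection{Stable Points}

\begin{lemma}\label{lem:corr}
A frame validates $\psi$ iff it satisfies the corresponding condition:
\begin{itemize}[leftmargin=3em]
\item[$(\alpha)$] if $xRy$, then $x\leq s\leq y$ for some reflexive $s$;
\item[$(\beta_n)$] for each $x$ there is a reflexive point $\rho(x)$ with $R^n[x]=\up\rho(x)$;
\item[$(\gamma_n)$] if $x$ is irreflexive, then all points of $R^n[x]$ are maximal.
\end{itemize}
In each case the frame then validates $\Box^{n+1}q\to\Box^nq$.
\end{lemma}

\begin{proof}
The conditions give validity directly. Each also implies that $xR^ny$ only if $x\leq s\leq y$ for a reflexive $s$, which gives the last claim. We prove the converses.

If $\alpha$ is valid, then $R=R^2$. Given $xRy$, take $s$ maximal in $\up x\cap R^{-1}[y]$. Then $sRs'Ry$ for some $s'$, and $s'=s$ by maximality.

If $\beta_n$ is valid, then $\{a:x\in\Box^na\}$ is a prime filter, so $R^n[x]=\up\rho(x)$ for a point $\rho(x)$. Taking $r=q$ gives $R^n=R^{n+1}$. So $zR\rho(x)$ for some $z\geq\rho(x)$, and $\rho(x)$ is reflexive.

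If $\gamma_n$ is valid and $x$ is irreflexive, choose $a$ with $x\in\Box a\setminus a$. Each point of $R^n[x]$ then lies in $b\cup\neg b$ for all $b$, and so is maximal.
\end{proof}

The \emph{core} of a frame consists of the points at which $\psi$ holds under every valuation. It is a closed upset containing all maximal points, and it validates $\psi$. A point is \emph{stable} if it is reflexive and lies in the core. Put
\[
j\xi=(\Box^{n+1}\xi\to\Box^n\xi)\to\Box^n\xi.
\]

\begin{lemma}\label{lem:stable}
\begin{enumerate}[label=(\alph*)]
\item In an $L$-frame, if $x\notin\Box a$, then some $y\in R[x]\setminus a$ lies in $\Box a$ or is stable.
\item A finite frame is an $L$-frame iff all its reflexive points are stable.
\item In a model on an $L$-frame, $j\xi$ fails at $x$ iff $\xi$ fails at a stable point $s\geq x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $y$ maximal in $R[x]\setminus a$, so all points strictly above $y$ lie in $a$. If $y\notin\Box a$, then $y$ is reflexive. If $\psi$ failed at $y$ under some valuation, then giving $p$ the value $a$ would refute $\Lambda(\psi)$ at $y$. So $y$ is stable.

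(b) For a reflexive point $x$ of a finite $L$-frame, apply (a) to $a=\{z:z\not\leq x\}$; necessarily $y=x$, so $x$ is stable. Conversely, if $\Lambda(\psi)$ fails, a maximal point satisfying its antecedent and refuting $p$ is reflexive and refutes $\psi$.

(c) A stable point refuting $\xi$ refutes $\Box^n\xi$ and satisfies $\Box^{n+1}\xi\to\Box^n\xi$. Conversely, let $y\geq x$ satisfy this implication and refute $\Box^n\xi$. Then $y$ refutes $\Box^{n+1}\xi$. By (a), some $s\in R[y]$ refutes $\Box^n\xi$ and either satisfies $\Box^{n+1}\xi$ or is stable. The former is excluded by persistence of the implication. So $s$ is stable, and it refutes $\xi$.
\end{proof}

Fix a finite set $Q$ of variables, and let $\nu=\bigwedge_{v\in Q}(v\lor\neg v)$. Define finite sets of formulas by $\Phi_0=Q\cup\{\nu,\Box^n\nu\}$ and
\[
\Phi_{k+1}=\Phi_k\cup\Bigl\{\delta_S,\ \Box\delta_S,\ \bigwedge S\to j\bigvee(\Phi_k\setminus S)\ :\ S\subseteq\Phi_k\Bigr\},
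\quad\text{where }\delta_S=\bigwedge S\to\bigvee(\Phi_k\setminus S).
\]
The \emph{$k$-profile} of a point is the set of members of $\Phi_k$ true at it. Write $x\sim_ky$ if $x$ and $y$ have the same $k$-profile. A point refutes $\delta_S$ iff some point above it has $k$-profile $S$.

\begin{lemma}\label{lem:bf}
Let $x\sim_{k+1}y$ in models on $L$-frames, and let $x\leq x'$. There is $y'\geq y$ with $x'\sim_ky'$. If $xRx'$, we can take $yRy'$. If $x'$ is stable, we can take $y'$ stable.
\end{lemma}

\begin{proof}
Let $S$ be the $k$-profile of $x'$. In the three cases, $x$ refutes $\delta_S$, $\Box\delta_S$, or $\bigwedge S\to j\bigvee(\Phi_k\setminus S)$, respectively. So does $y$, and this provides $y'$. For the second case use that $R[y]$ is an upset, and for the third use Lemma~\ref{lem:stable}(c).
\end{proof}

\subsection{Combining Two Models}

\begin{lemma}\label{lem:combine}
For every $\varphi$ and $Q\subseteq\Voc(\varphi)$ there is $N$ with the following property. Let $X$ and $Y$ be models on $L$-frames, with $Y$ finite, and let $x_*\in X$ and $y_*\in Y$ satisfy $x_*\sim_Ny_*$. Then some point of a model on a finite $L$-frame agrees with $x_*$ on $\varphi$, and with $y_*$ on all formulas having no variable in $\Voc(\varphi)\setminus Q$.
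\end{lemma}

\begin{proof}
Put $\mu=\bigwedge_{v\in\Voc(\varphi)}(v\lor\neg v)$. Let $\Sigma$ consist of the formulas $\Box^i\xi$ with $0\leq i\leq n$ and $\xi$ a subformula of $\varphi$ or $\mu$. The \emph{type} $t(x)$ of $x\in X$ consists of the members of $\Sigma$ true at $x$, together with a marker $\star$ if $x$ lies in the core. Put $d(t)=|\Sigma|+1-|t|$ and $N=3|\Sigma|+5$. Order types by inclusion. Let $tRt'$ mean that $t\subseteq t'$ and that $\xi\in t'$ whenever $\Box\xi\in t$. The map $x\mapsto t(x)$ preserves $\leq$ and $R$.

Call $(t,y)$, with $y\in Y$ and $d=d(t)$, a \emph{good pair} if there are $x_0,x\in X$ of type $t$ and $y_0\leq y$ such that $x_0\sim_{3d+2}y_0$ and one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $x\sim_{3d+1}y$;
\item $x\sim_{3d}y$, and both $x$ and $y$ are stable.
\end{enumerate}
Call $(x_0,y_0)$ an \emph{anchor}, and call the pair \emph{stable} if (ii) can be arranged. The good pairs form a finite set $P$ containing $(t(x_*),y_*)$. Give it the componentwise relations $\leq$ and $R$. Stable pairs are reflexive. We repeatedly use the following observation.

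\begin{quote}
$(\dagger)$ If $t(x')\supsetneq t$ and $x'\sim_{3d(t)-1}y'$, then $(t(x'),y')$ is good, with anchor $(x',y')$. It is stable if $x'$ and $y'$ are.
\end{quote}

\step{Step 1: witnesses.} Let $u=(t,y)\in P$, with $x_0,x,y_0,d$ as above. We claim:
\begin{itemize}[leftmargin=3em]
\item[(W1)] For each $y'\geq y$ there is a good $u'=(t',y')\geq u$. If $yRy'$, we can take $uRu'$. If $y'$ is stable, we can take $u'$ stable.
\item[(W2)] If $\xi\to\xi'\in\Sigma\setminus t$, there is a good $(t',y')\geq u$ with $\xi\in t'$ and $\xi'\notin t'$.
\item[(W3)] If $\Box\xi\in\Sigma\setminus t$, there is a good $u'=(t',y')$ with $uRu'$ and $\xi\notin t'$, such that $t'\neq t$ or $u'$ is stable. If $\psi=\alpha$ and $\star\in t$, we can take $u'$ stable.
\end{itemize}

For (W1), apply Lemma~\ref{lem:bf} to the anchor. It gives $x'\geq x_0$ with $x'\sim_{3d+1}y'$, where $x_0Rx'$ if $yRy'$, and $x'$ is stable if $y'$ is. If $t(x')=t$, keep the anchor; otherwise use $(\dagger)$.

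For (W2), take $x'\geq x$ satisfying $\xi$ and refuting $\xi'$. If $t(x')=t$, use $u$ itself. Otherwise $d\geq1$, and Lemma~\ref{lem:bf} gives $y'\geq y$ with $x'\sim_{3d-1}y'$. Use $(\dagger)$.

For (W3), Lemma~\ref{lem:stable}(a) gives $x'\in R[x]$ that refutes $\xi$ and either satisfies $\Box\xi$ or is stable. If $\psi=\alpha$ and $\star\in t$, condition $(\alpha)$ in the core lets us take $x'$ stable. If $t(x')\neq t$, use Lemma~\ref{lem:bf} and $(\dagger)$. If $t(x')=t$, then $x'$ is stable and $\xi\notin t$. In that case $u$ itself serves if it is stable. If it is not, then (i) holds, so there is a stable $y'\geq y$ with $x'\sim_{3d}y'$. Then $(t,y')$ is a stable pair with the old anchor.

\step{Step 2: the upper layer.}
A \emph{core pair} is a good pair $(t,y)$ with $\star\in t$ and $y$ in the core of $Y$. Core pairs form an upset of $P$ containing all stable pairs. We construct a frame $P^+$ of core pairs, ordered componentwise and containing all stable pairs. Its modal relation will be contained in the componentwise one, and it will validate $\psi$. The witnesses of Step~1 will exist within $P^+$, for its own relations; here we disregard the clauses on stable pairs and on $t'\neq t$. In particular, every point will have an $R$-successor.

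\emph{Case $\psi=\alpha$.} Take all core pairs, and let $uRu'$ in $P^+$ iff $u\leq s\leq u'$ for a stable pair $s$. Condition $(\alpha)$ holds. If $yRy'$ in the core of $Y$, there is a stable point between $y$ and $y'$, and two uses of (W1) give a witness for the new relation. The last clause of (W3) gives the other modal witnesses.

\emph{Case $\psi=\beta_n$.} Take all core pairs with the componentwise relations. We check $(\beta_n)$ at $u=(t,y)$. This is trivial if $u$ is stable, so assume $x\sim_{3d+1}y$. The points $\rho(x)$ and $\rho(y)$ are the least stable points above $x$ and $y$. By Lemma~\ref{lem:bf}, $\rho(x)$ has the $3d$-profile of a point above $\rho(y)$, and conversely. By persistence, $\rho(x)\sim_{3d}\rho(y)$. So $s=(t(\rho(x)),\rho(y))$ is a stable pair above $u$, by the old anchor or $(\dagger)$. Hence $\up s\subseteq R^n[u]$.

Conversely, let $uR^n(t',y')$. Then $\rho(y)\leq y'$ and $\star\in t'$. Suppose $\Box^i\xi\in t(\rho(x))$, with $\xi$ a subformula of $\varphi$ or $\mu$. As $\rho(x)$ is reflexive, it satisfies $\xi$. So $\Box^n\xi\in t$, whence $\xi\in t'$ and $\Box^i\xi\in t'$. Thus $s\leq(t',y')$.

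\emph{Case $\psi=\gamma_n$.} Take, with the componentwise relations, those core pairs $(t,y)$ that are reflexive or satisfy
\begin{equation}\label{eq:high}
\Box^n\mu\in t\quad\text{and all points of $R^n[y]$ are maximal.}
\end{equation}
A core pair $(t',y')$ with $\mu\in t'$ and $y'$ maximal is maximal among core pairs. Indeed, $t'$ contains $v$ or $\neg v$ for each $v\in\Voc(\varphi)$, and this determines the truth of all members of $\Sigma$. So $(\gamma_n)$ holds.

It remains to replace witnesses that fall outside $P^+$. Let $(t',y')$ be such a core pair, and take $x'$ of type $t'$ with $x'\sim_0y'$. If $x'$ and $y'$ were both reflexive, the pair would be reflexive. If both were irreflexive, it would satisfy \eqref{eq:high}. So exactly one is reflexive. The irreflexive one satisfies $\Box^n\nu$, hence both do. Then the reflexive one satisfies $\nu$, hence both do. Consequently all points above $x'$ or $y'$ give the same values to the variables in $Q$, and so agree on all formulas over $Q$.

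We may therefore replace either $x'$ or $y'$ by a maximal point above it, and obtain a good pair above $(t',y')$. The new pair is reflexive if the unchanged point is reflexive, and satisfies \eqref{eq:high} otherwise. So it lies in $P^+$. Replace $x'$ for (W1), and replace $y'$ for (W2) and (W3).

\step{Step 3: the lower layer.}
Let $W$ consist of $P^+$ and a disjoint copy $P^-$ of $P$. On $P^-$ keep the order, and keep the relation $R$ between distinct pairs only. For $u\in P^-$ and $u'\in P^+$, put both $u\leq u'$ and $uRu'$ iff $u\leq s\leq u'$ componentwise for some stable pair $s$. No point of $P^+$ lies below a point of $P^-$. Then $\leq$ is a partial order, $R\subseteq{\leq}$, and $R$ is closed under composition with $\leq$ on either side. Both relations imply their componentwise versions.

Points of $P^-$ also have their witnesses in $W$. For $\leq$, use the copies in $P^-$. For (W1) with $yRy'$, suppose first that $y'$ is reflexive. Then it is stable by Lemma~\ref{lem:stable}(b), and we use a stable pair in $P^+$. Otherwise $y'\neq y$, and we use the copy in $P^-$. For (W3), use the copy in $P^-$ if $t'\neq t$, and the stable pair in $P^+$ otherwise.

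Thus $W$ is a finite frame, and $(t,y)\mapsto y$ is a morphism to $Y$. All reflexive points of $W$ lie in the upset $P^+$, which validates $\psi$. By Lemma~\ref{lem:stable}(b), $W$ is an $L$-frame.

Let $v\in\Voc(\varphi)$ hold at $(t,y)$ iff $v\in t$, and let any other variable hold iff it holds at $y$. The two rules agree on $Q$. By induction using (W2) and (W3), a formula of $\Sigma$ holds at $(t,y)$ iff it belongs to $t$. Formulas without variables in $\Voc(\varphi)\setminus Q$ are preserved by the morphism to $Y$. So the copy of $(t(x_*),y_*)$ in $P^-$ is as required.
\end{proof}

\begin{theorem}\label{thm:suff}
For every test formula $\psi$, the logic $L=\IEL+\Lambda(\psi)$ has the finite model property and uniform interpolation.
\end{theorem}

\begin{proof}
Variable-free formulas have the same truth value at all points of all frames. So Lemma~\ref{lem:combine}, with $Q=\varnothing$ and $Y=\rf$, turns any countermodel on an $L$-frame into a finite one.

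Now fix $\varphi$ and $p$, put $Q=\Voc(\varphi)\setminus\{p\}$, and take $N$ from Lemma~\ref{lem:combine}. Let $\mathcal S^+$ and $\mathcal S^-$ be the sets of $N$-profiles of points that satisfy and refute $\varphi$, respectively, in models on $L$-frames. With $S$ ranging over subsets of $\Phi_N$, put
\[
\chi=\bigwedge_{S\notin\mathcal S^+}\delta_S,\qquad \theta=\bigwedge_{S\in\mathcal S^-}\delta_S.
\]
Both formulas have their variables in $Q$. Persistence of $\varphi$ gives $\vdash_L\varphi\to\chi$. Every point refutes $\delta_S$ for its own profile $S$, so $\vdash_L\theta\to\varphi$. Let $\xi$ be $p$-free.

Suppose $\vdash_L\varphi\to\xi$, and let $y$ satisfy $\chi$ in a model on a finite $L$-frame. Its profile lies in $\mathcal S^+$. Lemma~\ref{lem:combine} gives a point that satisfies $\varphi$ and agrees with $y$ on $\xi$. So $y$ satisfies $\xi$, and $\vdash_L\chi\to\xi$ follows by the finite model property.

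Suppose $\vdash_L\xi\to\varphi$, and let $y$ satisfy $\xi$ and refute $\theta$ in a model on a finite $L$-frame. Some $y'\geq y$ has its profile in $\mathcal S^-$. Lemma~\ref{lem:combine} gives a point satisfying $\xi$ and refuting $\varphi$, which is impossible. Hence $\vdash_L\xi\to\theta$.
\end{proof}

\section{Failure of Uniform Interpolation}

We can now extend the interval in Li's theorem.

\begin{theorem}\label{thm:six}
Let $L\supseteq\IEL^-$ be valid on $F$ or on $F\rf$. Then $L$ has neither post-interpolation nor pre-interpolation. More precisely, either $L$ lacks Craig interpolation, or $\varphi_0$ has no uniform post-interpolant and $\varphi_0\to r$ has no uniform pre-interpolant with respect to $p$.
\end{theorem}

\begin{proof}
If $L$ has Craig interpolation, apply Lemmas~\ref{lem:growth} and~\ref{lem:chains}(b). If it does not, then it lacks both stronger properties.
\end{proof}

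\begin{corollary}\label{cor:potent}
Post-interpolation and pre-interpolation both fail in every logic $L$ with
\[
\IEL^-\subseteq L\subseteq\IEL+(\Box^3q\to\Box^2q)+(\neg q\lor\neg\neg q).
\]
If such an $L$ proves $\Box^{n+1}q\to\Box^nq$ for some $n$, it also lacks Craig interpolation. This applies to the extensions of $\IEL^-$ and $\IEL$ by that axiom, for every $n\geq2$.
\end{corollary}

\begin{proof}
The frame $F\rf$ has a greatest point, so it validates $\neg q\lor\neg\neg q$. It has only two irreflexive points, so one of $x,y,z$ is reflexive whenever $xRyRz$. Hence $R^2=R^3$, and Theorem~\ref{thm:six} applies. Craig interpolation would make $T_{n+1}$ an $L$-frame by Lemma~\ref{lem:growth}, but $T_{n+1}$ refutes $\Box^{n+1}q\to\Box^nq$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M\supseteq\IEL$ be a logic valid on $\rf\rf\rf$ and $\rf(\rf\sqcup\rf)$. The following are equivalent:
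\begin{enumerate}
\item some logic $L$ with $\IEL^-\subseteq L\subseteq M$ has uniform interpolation;
\item some logic $L$ with $\IEL^-\subseteq L\subseteq M$ has pre-interpolation;
\item $M$ proves $\Lambda(\alpha)$, or proves $\Lambda(\beta_n)$ or $\Lambda(\gamma_n)$ for some $n\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Given (2), the logic $L^+\subseteq M$ has pre-interpolation by Lemma~\ref{lem:serial}, and Theorem~\ref{thm:nec} gives (3). Theorem~\ref{thm:suff} shows that (3) implies (1).
\end{proof}

On the two frames in the hypothesis, $\Box$ is the identity. So the hypothesis holds whenever erasing the boxes turns theorems of $M$ into theorems of IPC.

\begin{corollary}\label{cor:five}
Every frame for $\IEL$ with at most five points validates a logic with uniform interpolation.
\end{corollary}

\begin{proof}
Let $C$ be the upset generated by the reflexive points of such a frame. By Lemma~\ref{lem:stable}(b) and Theorem~\ref{thm:suff}, it suffices to show that $C$ validates $\alpha$, $\beta_5$ or $\gamma_5$. An $R$-path of five steps repeats a point, so $R^5[x]$ is the upset generated by the reflexive points above $x$. Suppose that all three conditions of Lemma~\ref{lem:corr} fail in $C$.

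The failure of $(\alpha)$ gives two irreflexive points. The failure of $(\gamma_5)$ gives an irreflexive point of $C$ below a nonmaximal reflexive point, and hence a chain of three reflexive points. The failure of $(\beta_5)$ gives two incomparable reflexive points. So there are at least four reflexive points and six points in all, a contradiction.
\end{proof}

\begin{corollary}
Among the extensions of $\IEL$ with uniform interpolation, $\IEL+\Lambda(\alpha)$ is minimal, and there is no least one.
\end{corollary}

\begin{proof}
We use Lemmas~\ref{lem:corr} and~\ref{lem:stable}(b). The frames $\rf\rf\rf$, $\rf(\rf\sqcup\rf)$ and $\rf\ir(\rf\sqcup\rf\rf)$ validate $\Lambda(\alpha)$, and the last refutes all $\Lambda(\beta_n)$ and $\Lambda(\gamma_n)$. By Theorem~\ref{thm:nec}, any logic with uniform interpolation between $\IEL$ and $\IEL+\Lambda(\alpha)$ therefore proves $\Lambda(\alpha)$. This gives minimality. The frame $\rf T_2$ validates $\Lambda(\beta_2)$ and refutes $\Lambda(\alpha)$, so $\IEL+\Lambda(\beta_2)$ does not contain this minimal logic.
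\end{proof}

\section{Conclusion and Future Work}

The failure of uniform interpolation extends from $\IEL$ to the logic of a six-point frame, and bounding the iteration of $\Box$ at any level $n\geq2$ does not by itself repair it. For upper ends $M\supseteq\IEL$ valid on $\rf\rf\rf$ and $\rf(\rf\sqcup\rf)$, the whole interval below $M$ lacks uniform interpolation exactly when $M$ proves none of the axioms $\Lambda(\psi)$ with $\psi$ a test formula.

Theorem~\ref{thm:main} leaves two questions. First, the two three-point frames are used in the separation argument, and we do not know the classification without them. Second, the proof of Theorem~\ref{thm:nec} uses pre-interpolation, so it does not determine which intervals contain a logic with post-interpolation alone. The case $n=1$ of Li's question, propositional lax logic, is not treated here.

\end{document}
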